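\documentclass[oribibl]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\w}{\omega}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NP}{\textit{NP}}
\newcommand{\coNP}{\textit{coNP}}
\newcommand{\nSAT}{\#\mathit{SAT}}

\title{A Simpler Proof That Expected-Value Voter Evaluation Is $\#P$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In ``The Complexity of Campaigning'', Siler, Miles, and Goldsmith study voters who judge a candidate by averaging an additive utility over the worlds that satisfy the candidate's statements. Their main theorem says that computing this average exactly, for consistent statements and rational preferences, is complete for $\#P$ under polynomial-time Turing reductions. We give a simpler proof, in which each direction is one identity. Hardness uses the single statement $y \leftrightarrow \phi$ and one oracle call, and the upper bound is linearity of expectation. The proof needs no auxiliary Turing machine, no rescaling of utilities, and no case distinctions.
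\end{abstract}

\section{Introduction}

Campaign promises rarely settle every question of policy, so a voter must judge a candidate by the range of outcomes that the promises leave open. Dean and Parikh \cite{dean} make this precise by treating promises as propositional formulas and outcomes as satisfying assignments. Their voters look at the best outcome, the worst outcome, or the average over all outcomes. Siler, Miles, and Goldsmith \cite{siler} show that all three evaluations are computationally hard. The subject of this paper is the strongest of their results \cite[Theorem 5]{siler}: for consistent promises and rational preferences, computing the average is $\#P$-complete under Turing reductions.

Theirs is the only earlier proof of this theorem that we know of. For hardness, it adds two variables to a formula, builds two theories that differ in one specially chosen world, and extracts a model count from the ratio of two averages. For the upper bound, it designs a nondeterministic machine whose accepting paths encode the utility of each world.

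Both constructions can be dropped. The obstacle to hardness is that an average has an unknown denominator, so we use a theory whose number of models is known in advance. The obstacle to the upper bound is that utilities are signed fractions rather than counts, so we average one issue at a time and never show the utilities to the oracle.

The ingredients are standard, and our contribution is only to assemble them into a shorter proof. Our theory $\{y \leftrightarrow \phi\}$ differs in one connective from the theory $\{y \rightarrow \phi\}$ that Siler et al.\ use for best-case and worst-case voters. A variable that records the value of a formula on random inputs is the usual device for proving Bayesian network inference hard, as in the work of Cooper \cite{cooper}; Cozman and Mau\'a \cite{cozman} specify networks by exactly such equivalences. Roth \cite{roth} connects degrees of belief with model counting, which is the viewpoint behind our upper bound. The passage between counts and sums of $\pm 1$ is familiar from gap-definable counting classes \cite{fenner}; see also de Campos et al.\ \cite[Theorem 5]{decampos}.

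Section \ref{sec:prelims} gives the definitions and the one classical fact that the proof uses. Section \ref{sec:utility} proves the theorem, compares the argument with the original, and notes that the same reduction serves for the other two kinds of voter. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Theories, Worlds, and Voters}

We keep the notation of \cite{siler}. The issues are Boolean variables $\X = \{x_1, \dots, x_n\}$. A \emph{world} is an assignment $\w : \X \to \{-1,1\}$, with $1$ standing for true. A \emph{theory} $T$ is given as a finite set of propositional formulas over $\X$, and $\w$ is a \emph{model} of $T$, written $\w \models T$, if it satisfies their conjunction $\bigwedge T$. As in \cite{siler}, input theories are assumed to be \emph{consistent}, that is, to have a model.

A voter $v$ is described by a preference function $p_v : \X \to [-1,1]$ with rational values,\footnote{Rational inputs and outputs are written as pairs of binary integers. Preferences with finite binary expansions are a special case.} and gives the world $\w$ the utility
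$$ u_v(\w) = \sum_{i=1}^n p_v(x_i) \cdot \w(x_i). $$
The utility $ut_v(T)$ of a consistent theory depends on the kind of voter:
\begin{itemize}
\item for an \emph{optimistic} voter, it is the maximum of $u_v$ over the models of $T$;
\item for a \emph{pessimistic} voter, it is the minimum;
\item for an \emph{expected-value} voter, it is the mean,
$$ ut_v(T) = \frac{\sum_{\w \models T} u_v(\w)}{|\{\w : \w \models T\}|}. $$
\end{itemize}

\subsection{Counting Complexity}

A function is in $\#P$ if it counts the accepting paths of a nondeterministic polynomial-time Turing machine. Following \cite{siler}, we let $P^{\#P}$ include the functions, as well as the languages, computable in polynomial time with an oracle from $\#P$. A function $f$ is \emph{$\leq_T^P$-hard for $\#P$} if every function in $\#P$ is computable in polynomial time with an oracle for $f$. It is \emph{$\leq_T^P$-complete for $\#P$} if, in addition, $f \in P^{\#P}$.

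For a formula $\phi$ over a given list of variables, $\nSAT(\phi)$ is the number of assignments to those variables that satisfy $\phi$. Like the original proof, ours starts from the fact that $\nSAT$ is in $\#P$ and is $\leq_T^P$-hard for $\#P$ \cite{valiant-perm,valiant-enum}.

\section{Complexity of Evaluating a Theory}
\label{sec:utility}

\subsection{Expected-Value Voters}

\begin{lemma}
\label{lem:hard}
Computing $ut_v(T)$ from a consistent theory $T$ and an expected-value voter $v$ is $\leq_T^P$-hard for $\#P$.
\end{lemma}

\begin{proof}
Let $\phi$ be a formula over $x_1, \dots, x_n$, and let $S = \nSAT(\phi)$. Take a new variable $y$ and set
\begin{equation}
\label{eq:instance}
T = \{ y \leftrightarrow \phi \}, \qquad p_v(y) = 1, \qquad p_v(x_1) = \dots = p_v(x_n) = 0.
\end{equation}
Each assignment to $x_1, \dots, x_n$ extends to exactly one model of $T$, whose utility is $1$ if the assignment satisfies $\phi$ and $-1$ otherwise. So $T$ is consistent, and
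$$ ut_v(T) = \frac{S - (2^n - S)}{2^n}. $$
One oracle call therefore gives $S = 2^{n-1}(1 + ut_v(T))$. \qed
\end{proof}

\begin{lemma}
\label{lem:member}
Computing $ut_v(T)$ from a consistent theory $T$ and an expected-value voter $v$ is in $P^{\#P}$.
\end{lemma}

\begin{proof}
Ask the oracle for $N = \nSAT(\bigwedge T)$ and for $N_i = \nSAT(x_i \wedge \bigwedge T)$, $1 \leq i \leq n$, all counted over $\X$. Among the $N \geq 1$ models of $T$, the value $\w(x_i)$ is $1$ in $N_i$ of them and $-1$ in the rest. Exchanging the order of summation,
$$ ut_v(T) = \frac{1}{N} \sum_{i=1}^n p_v(x_i) \sum_{\w \models T} \w(x_i) = \sum_{i=1}^n p_v(x_i) \cdot \frac{2N_i - N}{N}. $$
Every count has at most $n+1$ bits, so this sum of $n$ fractions can be evaluated exactly in polynomial time. \qed
\end{proof}

\begin{theorem}[Siler, Miles, and Goldsmith]
\label{thm:main}
Computing $ut_v(T)$ from a consistent theory $T$ and an expected-value voter $v$ with rational preferences is $\leq_T^P$-complete for $\#P$.
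\end{theorem}

\begin{proof}
Lemma \ref{lem:hard} gives hardness and Lemma \ref{lem:member} gives membership. \qed
\end{proof}

\subsection{Comparison with the Original Proof}

Besides being shorter, the proof above covers two situations in which the original needs further steps.

The original reduction \cite[Lemma 1]{siler} evaluates both $\psi = \phi \wedge y \wedge z$ and $\psi' = \psi \vee (y \wedge \neg z \wedge \bigwedge_i x_i)$, and shows that the ratio of their utilities is $(S+1)/S$. When $S = 0$, the utility of $\psi$ is undefined. This can be repaired by querying only $\psi'$, whose utility is $2S/(S+1)$, but the added world and the unknown denominator remain. In Lemma \ref{lem:hard} there are always $2^n$ models, and the utility is an affine function of $S$.

The original upper bound \cite[Lemma 2]{siler} uses a machine that guesses a model $\w$ and an integer $1 \leq k \leq 2^b$, where $b$ is the bit length of the preferences, and accepts if $k \leq 2^b u_v(\w)$. It produces the intended $2^b u_v(\w)$ accepting paths only if that number is an integer between $0$ and $2^b$. For example, with $T = \{x_1\}$ and $p_v(x_1) = -1$, it reports utility $0$ instead of $-1$. This too can be repaired, by the usual steps for turning weighted counts into unweighted ones (cf.\ \cite{decampos}): clear denominators, shift the utilities to be nonnegative, enlarge the range of $k$, and undo the shift afterwards. Lemma \ref{lem:member} needs neither the machine nor these steps.\footnote{Lemma \ref{lem:member} makes $n+1$ oracle calls where the original makes two. The theorem does not restrict this number, but a standard packing trick reduces it to one. Put $N_0 = N$. Guessing an index $0 \leq i \leq n$, a world counted by $N_i$, and $(n+1)i$ further bits shows that $\sum_{i=0}^n 2^{(n+1)i} N_i$ is a $\#P$ function. Its digits in base $2^{n+1}$ are the $N_i$.}

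\subsection{Optimistic and Pessimistic Voters}

The instance (\ref{eq:instance}) also yields, without any change, the threshold results for the other two kinds of voter \cite[Theorems 1 and 3]{siler}.

\begin{theorem}[Siler, Miles, and Goldsmith]
For a theory $T$ promised to be consistent, a voter $v$, and a rational number $k$, deciding whether $ut_v(T) \geq k$ is \NP-complete for optimistic voters and \coNP-complete for pessimistic voters.
\end{theorem}

\begin{proof}
A model of utility at least $k$ certifies a positive answer for an optimistic voter, and a model of utility below $k$ certifies a negative answer for a pessimistic voter. For hardness, take (\ref{eq:instance}) with $k = 1$. An optimistic voter reaches the threshold exactly when $\phi$ is satisfiable, and a pessimistic voter exactly when $\phi$ is a tautology. These properties are \NP-hard and \coNP-hard, respectively. \qed
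\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Expected-value evaluation and model counting reduce to each other through one observation: a variable that is true in a fraction $q$ of the models has mean value $2q - 1$. The upper bound applies this to each issue, and the lower bound applies it to an issue defined by an arbitrary formula.

The proof also locates the difficulty in the candidate's statements rather than in the voter's preferences. Hardness already holds for a voter who cares about one issue. Conversely, the counts in Lemma \ref{lem:member} do not depend on the voter, so once they are known, every expected-value voter can evaluate the candidate in polynomial time. This bears on the restricted platforms that Siler et al.\ propose for further study: evaluation takes polynomial time on any class of consistent theories for which these $n+1$ counts can be computed in polynomial time.

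\end{document}
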